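# Causal Estimation of Exposure Shifts Beyond Positivity: Exact Rates for Cutoffs and All Monotone Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

The shift-response function (SRF) is the mean outcome after a change in the distribution of a continuous exposure. Tec, Josey, Mudele and Dominici estimate finitely many SRFs with error $O_p(n^{-1/2}+r_1r_2)$, where $r_1$ and $r_2$ are the nuisance errors. Their theorem needs a bounded density ratio, so it excludes the cutoff shifts behind their main empirical result. We extend it to shifts whose density ratio at resolution $b$ grows like $b^{-\kappa}$. Positivity is the case $\kappa=0$, and a cutoff has $\kappa=1$. If the outcome model is $s$-smooth in the exposure and nuisance errors are measured in $L_q$, our estimator has error

$$
n^{-s/(2s+\kappa)}+\min\{r_1^{\gamma},\ r_1^{\gamma^2}r_2^{\gamma}\},\qquad \gamma=\frac{sq}{sq+\kappa}.
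$$

It does not need to know $\kappa$, $q$, $r_1$ or $r_2$, and it remains efficient under positivity. We prove matching lower bounds, including the dependence on the number of shifts and on the smoothness of the propensity score. The same estimator handles all monotone shifts simultaneously, at the minimax rate of the cutoff curve alone.

## 1 Introduction

Doubly robust methods allow neural networks to be used for causal estimation because the errors of two fitted models enter only through their product. Tec et al. [1] bring this property to exposure shifts. Their main result (Theorem 2 of [1]) states that

$$
\|\hat\psi^{\rm tr}-\psi\|_\infty=O_p(n^{-1/2}+r_1r_2).\tag{1}
$$

It assumes finitely many shifts, bounded density ratios, a complexity condition on the networks, and sup-norm nuisance rates $r_1,r_2$.

Regulations often fall outside this theorem. An air quality standard replaces an exposure $A$ by $\min\{A,\tau\}$. The shifted law has an atom at $\tau$, so it has no density ratio. Moreover, the actual response to a standard is unknown, which calls for a guarantee over an infinite-dimensional family of shifts.

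*Contributions.* We determine what replaces (1) in these situations.

1. Theorem 1 bounds the error of one estimator for every order $\kappa\ge0$ of positivity failure. The covariates are unrestricted, the exposure may be multivariate, and the outcomes may be counts. At $\kappa=0$ the rate is (1).
2. Theorem 2 gives a matching lower bound for every shift that moves a fixed share of the population onto a set that is thin of order $\kappa$. For $\kappa>0$, the product $r_1r_2$ survives under sup-norm errors. Under mean-square errors it is replaced by an asymmetric expression.
3. Theorem 3 gives the exact rate uniformly over all monotone shifts.

**Related work.** Exposure shifts were developed in [2, 3]. Under positivity, cross-fitting gives (1) with $L_2$ rates and no complexity condition [4]. This rate is optimal given only the nuisance errors [5, 6]. Gu et al. [7] and Gu [8] refine it using the learners' function classes. These results concern functionals with an influence function, which a cutoff lacks.

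Koo et al. [9] meet this obstacle when projecting shifted values onto a well-supported region. They displace the projection to restore root-$n$ inference for identification bounds. Smoothing an irregular target is the approach of [10] and of dose-response estimation [11, 12], where nuisance errors are controlled locally at the dose of interest. To our knowledge, the minimax rate for singular shifts under global nuisance errors was unknown, as was the rate over all monotone shifts.

Our index $\kappa$ is a conditional version of the transfer exponent of Kpotufe and Martinet [13]. Our rule for combining resolutions is related to the intersection of intervals [14] and to the reversed Lepski rule of Liu and Gao [15]. The random-sign device in the lower bound follows [5, 6, 16].

## 2 Problem Statement: Shifts That Concentrate the Exposure

A unit has covariates $X$, an exposure $A\in[0,1]^D$ with conditional law $p(\cdot|X)$, and an outcome $Y$. For each shift $t$ we also observe a shifted exposure $\tilde A_t\in[0,1]^D$ with conditional law $\nu_t(\cdot|X)$. We have $n\ge3$ independent units.

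**The estimand.** Let $\mu(x,a)$ be the mean potential outcome. As in [1], we assume unconfoundedness, so that $\mu(X,A)=E[Y|X,A]$. The SRF is

$$\psi_t=E\,\mu(X,\tilde A_t).$$

**Fitted models.** We are given fits $\hat\mu,\hat p,\hat\nu_t$ from an independent sample, and we condition on them. If the shift mechanism is known, $\hat\nu_t$ is the image of $\hat p$ under it. Define the errors $f,h,\tilde h_t$ by

$$
\mu=\hat\mu+f,\qquad p=(1+h)\hat p,\qquad \nu_t=(1+\tilde h_t)\hat\nu_t .
$$

For a conditional law $\lambda$, write $\lambda(g)=E\int g(X,a)\lambda(da|X)$, and let $\|g\|_{q,\lambda}$ be the corresponding $L_q$ norm.

**Assumption 2.1 (Nuisance errors).** For some $q_1,q_2\in[2,\infty]$, $r_1\in(0,1]$ and $r_2\in[0,1]$,

$$
\|f\|_{q_1,\hat p}\le r_1,\qquad \|h\|_{q_2,\hat p}\le r_2,\qquad \|\tilde h_t\|_{2,\hat\nu_t}\le r_2 .
$$

The quantities $|\hat\mu|$, $|f|$, $1+h$ and $E[e^{|Y|/B}|X,A]$ are at most a constant $B\ge2$.

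For a known mechanism, $\tilde h_t$ is a conditional expectation of $h$ under the fitted law. The third norm bound then follows from the second.

**Smoothness in the exposure.** A *cell of level $j$* is a member of the partition of $[0,1]^D$ into dyadic cubes of side $2^{-j}$. We write $g\in\mathcal H^v(L)$ if, for every $x$, the function $g(x,\cdot)$ is continuous and, on each cell of each level $j$, is uniformly within $L2^{-jv}$ of a polynomial of degree less than $v$. By Taylor's theorem this covers Hölder smoothness of order $v$. Nothing is required in $x$.

**Assumption 2.2 (Smoothness).** We have $f\in\mathcal H^s(L)$ for some $s>0$. Either $h\in\mathcal H^u(L)$ for some $u>0$, or no smoothness is assumed of $h$ and we set $u=0$.

**Assumption 2.3 (Nondegeneracy).** For every $x$, cell $Q$ and polynomial $\pi$ of degree less than $\max\{s,u\}$,

$$
\hat p(Q|x)\sup_Q\pi^2\le B_0\int_Q\pi^2\,d\hat p(\cdot|x).
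$$

This holds for every $\hat p$ when $s,u\le1$. For higher smoothness it holds, for example, when $\hat p$ has a density bounded above and below.

**Assumption 2.4 (Positivity of order $\kappa$).** For every $t$, $x$, $j$ and cell $Q$ of level $j$,

$$\hat\nu_t(Q|x)\le M2^{j\kappa}\,\hat p(Q|x).$$

The last two assumptions involve only fitted objects. Order zero says exactly that $d\hat\nu_t/d\hat p\le M$. When $\hat p$ has a density bounded above and below, comparing volumes gives the following orders.

| Shift | $\kappa$ |
|---|---|
| Percent reduction | $0$ |
| Cutoff on one exposure | $1$ |
| Projection onto a convex region with $C^2$ boundary | $1$ |
| Cutoffs on $k$ exposures | $k$ |
| Any shift | at most $D$ |

For a scalar cutoff at $\tau$, a density $\hat p(a|x)\asymp|a-\tau|^{\kappa-1}$ gives any order $\kappa>0$. It also satisfies Assumption 2.3, since on a quarter of each interval it exceeds a fixed multiple of its average over that interval.

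## 3 Estimating SRFs with Multiresolution Weights

**Additional notation.** We write $\mathbb P_n$ for the sample average and $\mathbb P$ for its expectation, and we drop $t$ when possible. In upper bounds, constants depend only on $D,s,u,\kappa,L,B,B_0,M$. Put

$$
\gamma(v,q)=\Big(1+\frac{\kappa}{vq}\Big)^{-1},\qquad \rho_1=r_1^{\gamma(s,q_1)},\qquad \rho_2=r_2^{\gamma(u,q_2)},
$$

with $\rho_2=1$ if $u=0$. The rate is

$$
\varepsilon_n(V)=\Big(\frac Vn\Big)^{s/(2s+\kappa)}+\Delta,\qquad 
\Delta=\min\big\{\rho_1\rho_2,\ (\rho_1r_2)^{\gamma(s,q_2)}\big\}.\tag{2}
$$

If $\kappa=0$ or $q_1=q_2=\infty$, then $\Delta=r_1r_2$.

### 3.1 The estimator and its guarantee

Fix $x$ and a level-$j$ cell $Q$ with $\hat p(Q|x)>0$. Let $(\pi_l)$ be an orthonormal basis of the polynomials of degree less than $s$ in $L_2(Q,\hat p(\cdot|x))$. Set $k_j(x;a',a)=\sum_l\pi_l(a')\pi_l(a)$ when $a',a$ lie in the same such cell, and set it to zero otherwise. This is the kernel of the orthogonal projection $\Pi_j$ onto piecewise polynomials. Define

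$$
\hat w_j(x,a)=\int k_j(x;a',a)\,\hat\nu(da'|x),
$$

$$
\hat\psi_j=\mathbb P_n\big[\hat\mu(X,\tilde A)+\hat w_j(X,A)\{Y-\hat\mu(X,A)\}\big].
$$

For $s\le1$, the weight is simply $\hat\nu(Q|x)/\hat p(Q|x)$ on $Q$. Define $\hat\psi_\infty$ in the same way, using the density $\hat w$ of the part of $\hat\nu$ that is absolutely continuous with respect to $\hat p$.

Let

$$
\beta_j=(1+B_0)L2^{-js},\qquad I_j=[\hat\psi_j-2\beta_j,\ \hat\psi_j+2\beta_j],\qquad J_n=\lceil s^{-1}\log_2n\rceil .
$$

**The estimator $\hat\psi$** starts at $\hat\psi_\infty$ and is projected successively onto $I_{J_n},I_{J_n-1},\dots,I_0$. It is computed separately for each shift. Apart from the data and the fitted models, which determine $B_0$, it uses only $s$ and $L$.

The first lemma shows that these projections select a resolution automatically.

**Lemma 1.** Let $z\in\mathbb R$, $R\ge0$ and $J\le J_n$. If $|\hat\psi_j-z|\le\beta_j+R+|g_j|$ for all $j\le J$, then

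$$|\hat\psi-z|\le4\beta_J+R+\sum_{j\le J}\frac{g_j^2}{4\beta_j}.$$

*Proof.* Since $|g|-\beta\le g^2/(4\beta)$, we have ${\rm dist}(z,I_j)\le R+g_j^2/(4\beta_j)$. After projection onto $I_J$, the current point is within $4\beta_J+{\rm dist}(z,I_J)$ of $z$.

Projecting a point $y$ onto an interval $I$ leaves it within $\max\{|y-z|,{\rm dist}(z,I)\}$ of $z$. Indeed, suppose $y$ exceeds the right endpoint $e$. Then $|e-z|\le|y-z|$ if $z\le e$, and $|e-z|={\rm dist}(z,I)$ otherwise. The left side is symmetric. Apply this to the remaining projections. ∎

The second lemma transfers errors from the observed exposures to the shifted ones. Let $\bar\nu_j$ have density $\hat\nu(Q|x)/\hat p(Q|x)$ with respect to $\hat p$ on each level-$j$ cell $Q$. It is a conditional probability law. It agrees with $\hat\nu$ on cells of level at most $j$, and $\bar\nu_j\le M2^{j\kappa}\hat p$. Cells of zero $\hat p$-mass have zero $\hat\nu$-mass and can be ignored.

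**Lemma 2.** Suppose Assumptions 2.3 and 2.4 hold. Let $g\in\mathcal H^v(L)$ with $0<v\le\max\{s,u\}$, and let $\|g\|_{q,\hat p}\le r\le1$ with $q\ge2$. Then

$$\|g\|_{q,\hat\nu}+\sup_j\|g\|_{q,\bar\nu_j}\lesssim r^{\gamma(v,q)}.$$

*Proof.* We may assume $r>0$. Put $\rho=r^{\gamma(v,q)}$, and take the least $k\ge0$ with $2^{-kv}\le\rho$. Then $2^{k\kappa/q}r\lesssim\rho^{-\kappa/(vq)}r=\rho$.

On a level-$k$ cell $Q$, apply Assumption 2.3 to the polynomial approximating $g(x,\cdot)$. With Jensen's inequality this gives

$$
\sup_Q|g(x,\cdot)|\le\sqrt{B_0}\Big(\frac1{\hat p(Q|x)}\int_Q|g|^q\,d\hat p(\cdot|x)\Big)^{1/q}+(1+\sqrt{B_0})L2^{-kv},
$$

with the usual reading for $q=\infty$. Let $g^*$ equal the left side on each cell. Assumption 2.4 yields

$$\|g^*\|_{q,\hat\nu}\lesssim2^{k\kappa/q}r+2^{-kv}\lesssim\rho .$$

This bounds $\|g\|_{q,\hat\nu}$. For $j\ge k$ it also bounds $\|g\|_{q,\bar\nu_j}$, because $g^*$ has the same law under $\bar\nu_j$ and $\hat\nu$. For $j<k$, we have $\|g\|_{q,\bar\nu_j}\le(M2^{j\kappa})^{1/q}r\lesssim\rho$. ∎

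We can now state the main result.

**Theorem 1.** Suppose Assumptions 2.1–2.4 hold for $K$ shifts, with $\log(2K)\le n$.

1. The estimator satisfies
$$E\max_t|\hat\psi_t-\psi_t|\lesssim\varepsilon_n(\log 2K).$$
For $\kappa=0$ the rate is $\sqrt{\log(2K)/n}+r_1r_2$. In that case one may also take $L=\infty$ and drop Assumptions 2.2 and 2.3.
2. Suppose $\kappa=0$ and the data law is fixed, with $w=d\nu/dp$ bounded. If $r_1,r_2\to0$ and $r_1r_2=o(n^{-1/2})$, then $\hat\psi-\psi=\mathbb P_n\varphi+o_p(n^{-1/2})$. Here
$$\varphi=w(X,A)\{Y-\mu(X,A)\}+\mu(X,\tilde A)-\psi$$
is the efficient influence function of [1, 4].

*Proof.* We prove part 1 here and part 2 in Appendix A. Write $V=\log 2K$ and $\varepsilon=\varepsilon_n(V)\le2$.

*Step 1: decomposing the error.* Assumption 2.3 gives $k_j(x;a,a)\le B_0/\hat p(Q|x)$ on $Q$. By Cauchy–Schwarz, $|k_j|\le B_0/\hat p(Q|x)$ on $Q\times Q$. Since $\Pi_j$ reproduces polynomials, it follows that

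$$
|\hat w_j|\,\hat p\le B_0\bar\nu_j,\qquad|\hat w_j|\le B_0M2^{j\kappa},\qquad|\Pi_jf-f|\le\beta_j\quad\hat\nu\text{-a.e.}\tag{3}
$$

We have $E\hat\psi_j=\nu(\hat\mu)+\hat p(\hat w_jf(1+h))$ and $\psi=\nu(\hat\mu)+\hat\nu(f(1+\tilde h))$. Also $\hat p(\hat w_jf)=\hat\nu(\Pi_jf)$. Therefore

$$
\hat\psi_j-\psi=\hat\nu(\Pi_jf-f)+R_j+G_j,\tag{4}
$$

where $R_j=\hat p(\hat w_jfh)-\hat\nu(f\tilde h)$ and $G_j=\hat\psi_j-E\hat\psi_j$. The first term is at most $\beta_j$ in absolute value.

*Step 2: bounding the second-order term.* By (3) and Cauchy–Schwarz,

$$|R_j|\le B_0\|f\|_{2,\bar\nu_j}\|h\|_{2,\bar\nu_j}+\|f\|_{2,\hat\nu}\,r_2 .$$

Both norms of $f$ are $O(\rho_1)$ by Lemma 2. The norm of $h$ is at most $(M2^{j\kappa})^{1/q_2}r_2$. It is also $O(\rho_2)$, by Lemma 2 if $u>0$ and by boundedness if $u=0$. Since $r_2\le\rho_2$,

$$
|R_j|\lesssim\rho_1\min\{\rho_2,\ 2^{j\kappa/q_2}r_2\}.\tag{5}
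$$

*Step 3: bounding the sampling error.* We use Bernstein's inequality [17, Theorem 2.10]. If $E|U|^l\le\frac12l!\,\sigma^2c^{l-2}$ for all $l\ge2$, then

$$P\big(|(\mathbb P_n-\mathbb P)U|>\sqrt{2\sigma^2y/n}+cy/n\big)\le2e^{-y}.$$

Put $\xi=Y-\hat\mu(X,A)$. Suppose weights $v_1,\dots,v_N$, which are functions of $(X,A)$, satisfy $|v_i|\lesssim\Lambda$ and $E|v_i|\lesssim1$. Then $E|v_i\xi|^l\le l!\,C^l\Lambda^{l-1}$. A union bound and integration of the tail give

$$
E\max_{i\le N}\{(\mathbb P_n-\mathbb P)v_i\xi\}^2\lesssim\frac{\Lambda\log2N}{n}+\Big(\frac{\Lambda\log2N}{n}\Big)^2.\tag{6}
$$

By (3) and $p\le B\hat p$, this applies to the weights $\hat w_{j,t}$ with $\Lambda=2^{j\kappa}$. The bounded terms $\hat\mu(X,\tilde A_t)$ obey the same bound. Hence

$$
E\max_tG_{j,t}^2\lesssim2^{j\kappa}V/n+(2^{j\kappa}V/n)^2.\tag{7}
$$

*Step 4: choosing the comparison level.* Take the least $J\ge0$ with $2^{-Js}\le\varepsilon$. Then $J\le J_n$, $\beta_J\asymp\varepsilon$ and $2^J\lesssim\varepsilon^{-1/s}$. Since $V/n\le\varepsilon^{2+\kappa/s}$, the bound (7) is $O(\varepsilon^2)$ for $j\le J$.

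By (2), either $\rho_1\rho_2\le\varepsilon$ or $\rho_1r_2\le\varepsilon^{1+\kappa/(sq_2)}$. In both cases (5) is $O(\varepsilon)$ for $j\le J$. Lemma 1 with $z=\psi_t$ now gives

$$
E\max_t|\hat\psi_t-\psi_t|\lesssim\varepsilon+\varepsilon^2\sum_{j\le J}\beta_j^{-1}\lesssim\varepsilon .
$$

Finally, let $\kappa=0$ and $L=\infty$. Then every $I_j$ is the real line, and $\hat\psi=\hat\psi_\infty$ is the usual one-step estimator [4]. Its bias is $\hat\nu(f(h-\tilde h))=O(r_1r_2)$, and (6) applies with $\Lambda=1$. ∎

### 3.2 Optimality

Fix a nonatomic covariate law, fits $\hat p$ and $\hat\mu\in[1/4,3/4]$, and a known shift mechanism. Let $S_b$ denote the closed $b$-neighborhood of a set $S$. Call the shift *$\kappa$-thin* if there are a closed set $S$ and constants $C_*,c_*>0$ and $b_*\in(0,1]$ such that, for all $x$ and $b>0$,

$$
\hat p(S_b|x)\le C_*b^\kappa,\qquad\hat\nu(S|x)\ge\hat p(S_{b_*}|x)+c_* .\tag{8}
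$$

The first four shifts in the table satisfy (8), provided the cutoffs are interior and the reduction is nontrivial. For cutoffs, $S$ is the set where all caps bind. For the projection, it is the boundary of the region. For a percent reduction, it is the image of the cube. The scalar example following the table satisfies (8) for every $\kappa>0$.

Let $\mathcal P$ contain the laws with this covariate distribution and a binary outcome that satisfy Assumptions 2.1 and 2.2. To study many shifts, divide the covariate space into $m$ regions of equal probability. The *regional family* consists of the $2^m$ shifts that apply the given mechanism in a subset of the regions and leave the others unchanged. Constants may now also depend on those in (8).

**Theorem 2.** For every $\kappa$-thin shift,

$$\inf_{\check\psi}\sup_{P\in\mathcal P}E_P|\check\psi-\psi|\gtrsim\min\{\rho_1,\varepsilon_n(1)\}.$$

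For its regional family with $m\le n$, the minimax sup-norm risk is at least a constant times $\min\{\rho_1,\varepsilon_n(m)\}$.

This matches Theorem 1 whenever $\rho_1\ge(V/n)^{s/(2s+\kappa)}$, with $V=\log2K$. For smaller $\rho_1$, the outcome fit is too accurate for correction to help. Indeed, the plug-in $\mathbb P_n\hat\mu(X,\tilde A_t)$ has risk $O(\rho_1+\sqrt{V/n})$ by Lemma 2. Thus, for these families, under Assumptions 2.3 and 2.4,

$$
\text{minimax risk}\ \asymp\ \min\{\rho_1,\varepsilon_n(V)\}\qquad\text{whenever }\rho_1\ge\sqrt{V/n}.
$$

*Proof.* Convolve the indicator of $S_{2b}$ with a smooth mollifier of radius $b$. The result $\chi_b\in[0,1]$ equals one on $S$, vanishes outside $S_{3b}$, and has derivatives of order $l$ bounded by $C_lb^{-l}$. By (8), $\|\chi_b\|_{q,\hat p}\lesssim b^{\kappa/q}$.

A function whose derivatives of orders $0\le l\le\lceil v\rceil$ are bounded by $\alpha b^{-l}$ belongs to $\mathcal H^v(C\alpha b^{-v})$. To see this, use Taylor's theorem on cells smaller than $b$ and the zero polynomial on larger cells. Below, $c>0$ is a sufficiently small constant.

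*Step 1: the sampling term.* Put $\delta=\min\{\rho_1,(m/n)^{s/(2s+\kappa)}\}$ and $b=b_*\delta^{1/s}/3$. For $\theta\in\{0,1\}^m$, take $h=0$ and $f=c\delta\theta_k\chi_b$ on region $k$. Then $f\in\mathcal H^s(L)$ and $\|f\|_{q_1,\hat p}\lesssim c\delta^{1+\kappa/(sq_1)}\le cr_1$. These laws therefore lie in $\mathcal P$.

For neighboring $\theta$, the samples have Kullback–Leibler divergence $O(nc^2\delta^2b^\kappa/m)=O(c^2)$. Their total variation distance is thus at most $1/4$. When $m=1$, the two values of $\psi$ differ by at least $cc_*\delta$. The two-point bound gives risk $\gtrsim\delta$ for the single shift.

For a set $U$ of regions, $\psi_U-\psi_\emptyset$ equals a constant plus $\sum_{k\in U}a_k\theta_k$, where $a_k\ge cc_*\delta/m$ by (8). Take $U$ to be the larger of $\{k:\theta_k>\theta_k'\}$ and $\{k:\theta_k<\theta_k'\}$. This shows

$$\|\psi(\theta)-\psi(\theta')\|_\infty\ge\frac{cc_*\delta}{4m}\|\theta-\theta'\|_1 .$$

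By Assouad's lemma [18], when neighbors are within total variation $1/4$, every estimate of $\theta$ has worst-case expected Hamming error at least $3m/8$. Decoding $\check\psi$ to the nearest $\psi(\theta)$ gives risk $\gtrsim\delta$.

*Step 2: constructing the nuisance errors.* It remains to prove the bound $\Delta$ for the single shift, which belongs to the regional family. Assume $\Delta>0$, and put

$$
\eta=\Delta/\rho_1\le\rho_2,\qquad b_1=\tfrac{b_*}3\rho_1^{1/s},\qquad b_2=\tfrac{b_*}3\max\{\Delta^{1/s},\eta^{1/u}\}.
$$

Omit the entries involving $u$, here and below, if $u=0$. The two perturbations have different widths:

$$
F=c\rho_1\chi_{b_1},\qquad H(x,a)=c\eta\Big\{\chi_{b_2}(a)-\int\chi_{b_2}\,d\hat p(\cdot|x)\Big\}.
$$

We have $\|FH\|_{q_1,\hat p}\le\|F\|_{q_1,\hat p}\lesssim cr_1$ and

$$
\|H\|_{q_2,\hat p}\lesssim c\eta b_2^{\kappa/q_2}\lesssim c\max\{\Delta^{1/\gamma(s,q_2)}/\rho_1,\ \eta^{1/\gamma(u,q_2)}\}\le cr_2 .
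$$

The derivative criterion gives $F\in\mathcal H^s(L)$, and $H\in\mathcal H^u(L)$ if $u>0$. It also gives $FH\in\mathcal H^s(L)$, because $FH$ has amplitude at most $c^2\Delta$ and $\min\{b_1,b_2\}\gtrsim\Delta^{1/s}$.

Let $P_0$ have errors $(f,h)=(FH,0)$. Next, split the covariate space into $N$ pieces of probability $1/N$, and give the pieces independent uniform signs $\sigma$. Let $P_\sigma$ have errors $(\sigma(x)F,\sigma(x)H)$. All these laws lie in $\mathcal P$.

*Step 3: the data agree while the targets differ.* Averaging over one sign turns $(1\pm H)\hat p$ into $\hat p$. It turns $(\hat\mu\pm F)(1\pm H)\hat p$ into $(\hat\mu+FH)\hat p$. Since $Y$ is binary, the averaged law of $(A,Y)$ given $X$ is that of $P_0$.

Given covariates in distinct pieces, the signs are independent. Hence $E_\sigma P_\sigma^n$ is within total variation $n^2/N$ of $P_0^n$.

Let $\hat E$ denote expectation when $A\sim\hat p(\cdot|X)$ and $\tilde A$ follows the mechanism. Then

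$$\psi(P_\sigma)=\hat E\big[(\hat\mu+\sigma F)(X,\tilde A)\{1+\sigma H(X,A)\}\big].$$

This equals its mean $\bar\psi$ plus a sum of $N$ signs with coefficients at most $1/N$ in size. So $E_\sigma|\psi(P_\sigma)-\bar\psi|\le N^{-1/2}$. By (8),

$$
\psi(P_0)-\bar\psi=c^2\Delta\,\hat E\big[\chi_{b_1}(\tilde A)\{\chi_{b_2}(\tilde A)-\chi_{b_2}(A)\}\big]\ge c^2c_*\Delta .
$$

We may restrict estimators to $[0,1]$. The triangle inequality gives

$$
E_{P_0}|\check\psi-\psi(P_0)|+E_\sigma E_{P_\sigma}|\check\psi-\psi(P_\sigma)|\ge c^2c_*\Delta-\frac{n^2}N-\frac1{\sqrt N}.\tag{9}
$$

Let $N\to\infty$ and combine with Step 1. ∎

## 4 Main Application: Cutoffs and All Monotone Responses to a Standard

Let $D=1$. Suppose that $\hat p(\cdot|x)$ has a density in $[1/B,B]$ and that $\hat\mu(x,\cdot)$ is $B$-Lipschitz. Assumptions 2.3 and 2.4 then hold for every shift, with $\kappa=1$.

Let $\mathcal D$ be the set of all nondecreasing maps $d:[0,1]\to[0,1]$, each acting by $\tilde A=d(A)$. It contains all cutoffs, percent reductions, fixed doses and their compositions.

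**Theorem 3.** Under Assumptions 2.1 and 2.2, with $\kappa=1$,

$$E\sup_{d\in\mathcal D}|\hat\psi_d-\psi_d|\lesssim\Big(\frac{\log n}n\Big)^{s/(2s+1)}+\Delta=\varepsilon_n(\log n),$$

where the expectation is an outer one if needed. Over the model $\mathcal P$ of Section 3.2, every estimator has worst-case sup-norm risk $\gtrsim\min\{\rho_1,\varepsilon_n(\log n)\}$, even for the cutoffs $\tau\in[1/4,1/2]$ alone.

*Proof.* For the upper bound, Steps 1, 2 and 4 of Theorem 1 hold uniformly in $d$. It suffices to prove (7) with $V=\log n$ and a supremum over $\mathcal D$, for $j\le J_n$.

*Step 1: the weighted residuals.* The weights satisfy

$$\hat w_{j,d}(x,a)=\int_0^1\hat p(y|x)\,k_j(x;d(y),a)\,dy .$$

Define $Z_y(a')=(\mathbb P_n-\mathbb P)[\hat p(y|X)k_j(X;a',A)\xi]$. Then

$$
\sup_d|(\mathbb P_n-\mathbb P)\hat w_{j,d}\,\xi|\le\int_0^1\sup_{a'}|Z_y(a')|\,dy .
$$

The right side no longer involves $d$. For fixed $y$, the function $Z_y$ is a polynomial of degree less than $s$ on each of $2^j$ intervals. By Lagrange interpolation, its supremum is at most a constant times its maximum over $\lceil s\rceil$ equally spaced interior nodes per interval.

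At each node, the weight $\hat p(y|X)k_j(X;a',A)$ is $O(2^j)$ and has mean absolute value $O(1)$. Apply (6) with $\Lambda=2^j$ and $\log 2N\lesssim\log n$. Minkowski's inequality in $y$ gives the required bound.

*Step 2: the plug-in term.* Write

$$\hat\mu(X,d(A))=\hat\mu(X,0)+\int_0^1\partial_a\hat\mu(X,y)\,1\{d(A)>y\}\,dy .$$

By monotonicity, each indicator is of the form $1\{A>v\}$ or is a pointwise limit of such indicators. For $|g|\le B$, symmetrize, order the observations by $A$, and apply Doob's maximal inequality. This gives

$$E\sup_v\{(\mathbb P_n-\mathbb P)g(X)1\{A>v\}\}^2\le16B^2/n .$$

By Minkowski's inequality, the supremum over $d$ of the centered plug-in term has second moment $O(1/n)$. The upper bound follows.

*Step 3: the lower bound.* Theorem 2 supplies $\Delta$. Put $\delta=\min\{\rho_1,(\log n/n)^{s/(2s+1)}\}$ and $b=\delta^{1/s}/100$. Choose $N\asymp1/b$ points $\tau_1<\dots<\tau_N$ in $[1/4,1/2]$, spaced $7b$ apart, with $N\ge4$. Then $\log N\gtrsim\log n$.

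Under hypothesis $k$, let $h=0$ and $f=c\delta\chi_b$, with $\chi_b$ built from $S=\{\tau_k\}$. As before, these laws lie in $\mathcal P$. For $k<l$, the cutoff at $\tau_k$ puts mass at least $1/(2B)$ on $\tau_k$ and none on the $l$th bump. The two SRFs there differ by at least $c\delta/(2B)$.

The pairwise divergences are $O(nc^2\delta^2b)=O(c^2\log n)$, hence at most $\frac14\log N$. By Fano's inequality [18], every test among these hypotheses errs with probability at least $1/4$ under one of them. The risk is therefore $\gtrsim\delta$. ∎

*Results.* A monotone compliance scenario may be chosen after seeing the data, with the same guarantee. Letting the response vary monotonically with the natural exposure costs only a factor $\log n$ in sample size. By Theorem 2, letting it vary over $m$ covariate regions costs a factor $m$.

For a numerical comparison, take one cutoff with $s=2$, $u=0$ and $L_2$ errors $r_1=r_2=n^{-1/4}$.

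| Analysis | Resulting bound |
|---|---|
| Product of the nuisance errors at the cutoff, $\rho_1\rho_2$ | $n^{-1/5}$ |
| Bandwidth $b$ with Cauchy–Schwarz, $\inf_b\{b^2+(nb)^{-1/2}+r_1r_2/b\}$ | $n^{-1/3}$ |
| Theorems 1 and 2 (exact rate) | $n^{-9/25}$ |

The customary $n^{-1/4}$ nuisance rates therefore do not deliver even the univariate regression rate $n^{-2/5}$. With equal nuisance errors, that rate is attainable exactly when they are $O(n^{-5/18})$.

## 5 Discussion and Limitations

The rate (1) is the case $\kappa=0$ of the family (2). We do not improve it in that case, and Theorem 2 shows that no estimator can, given only these error bounds. The gain is an optimal guarantee for shifts without a density ratio and for all monotone shifts together.

Our estimator uses sample splitting and is not the jointly trained network of [1]. For $\kappa>0$ it needs a fitted propensity score, and $r_2$ measures relative error in the fitted exposure laws because the density ratio may not exist. The lower bounds use binary outcomes, so they apply to any model that includes these.

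The estimator also needs the smoothness of the outcome error in the exposure. Appendix A shows that $s$ cannot in general be learned together with $r_2$. Finally, Assumption 2.4 excludes shifts that leave the support of the fitted exposure law, for which partial identification [9] is appropriate.

## A Additional Proofs

**Efficiency (Theorem 1, part 2).** The case $L=\infty$ is the standard one-step expansion [4], so let $L<\infty$. Put $G=\mathbb P_n\varphi$ and $z=\psi+G$. By (4) and (5),

$$|\hat\psi_j-z|\le\beta_j+Cr_1r_2+|G_j-G|.$$

Moreover,

$$G_j-G=(\mathbb P_n-\mathbb P)\big[(\hat w_j-w)(Y-\mu)+\hat w_jf-f(X,\tilde A)\big].$$

Thus $E(G_j-G)^2\lesssim e_j^2/n$, where $e_j=\|\hat w_j-w\|_{2,\hat p}+r_1$ is bounded. Here we fix an everywhere bounded version of $w$, and constants may depend on its bound.

The identity $w(1+h)=\hat w(1+\tilde h)$ gives $\|\hat w-w\|_{2,\hat p}\lesssim r_2$. Let $E_jw$ be the $p(\cdot|x)$-average of $w$ on level-$j$ cells, set to zero on null cells. Since $\hat w_j=\Pi_j\hat w$ and $\Pi_j$ is an orthogonal projection,

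$$
\|\hat w_j-w\|_{2,\hat p}\le\|\hat w-w\|_{2,\hat p}+\|E_jw-w\|_{2,\hat p}\lesssim\sqrt{r_2}+\|E_jw-w\|_{2,p}.
$$

The last step uses $\hat p(g^2)\le p(g^2)+\|g\|_\infty^2r_2$. The final norm does not depend on $n$, and it tends to zero as $j\to\infty$ by martingale convergence.

There is therefore a sequence $\delta_n\to0$, with $\delta_n\ge n^{-1/4}$, such that $e_j\le\delta_n$ whenever $2^{-js}\le n^{-1/4}$. Apply Lemma 1 with the least $J$ for which $2^{-Js}\le\delta_nn^{-1/2}$. Splitting the sum at $2^{-js}=n^{-1/4}$ gives

$$
E|\hat\psi-z|\lesssim\delta_nn^{-1/2}+r_1r_2+n^{-3/4}+\frac{\delta_n^2}{n\beta_J}=o(n^{-1/2}).\qquad\blacksquare
$$

**Proposition 1 (Smoothness cannot be learned together with $r_2$).** Consider a $\kappa$-thin shift with $\kappa>0$. Let $q_2<\infty$, $u=0$, $r_1=1$ and $s'>s$. There is a sequence $r_2\to0$ for which no estimator attains $O(\varepsilon_n(1))$ both in the model with smoothness $s$ and zero propensity error, and in the model with smoothness $s'$ and propensity error $r_2$.

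This parallels the obstruction for contaminated density estimation in [15].

*Proof.* Choose $r_2$ so that $\Delta=r_2^{\gamma(s,q_2)}=n^{-a}$, where $0<a<s/(2s+\kappa)$. Use the laws in Step 2 of Theorem 2. The law $P_0$ has $h=0$ and lies in the first model. Each $P_\sigma$ has $f=\pm c\chi_{b_*/3}$, so it lies in the second model for small $c$.

The two claimed rates are $n^{-s/(2s+\kappa)}$ and $n^{-s'/(2s'+\kappa)}+r_2^{\gamma(s',q_2)}$. Both are $o(\Delta)$, since $\gamma(s',q_2)>\gamma(s,q_2)$. This contradicts (9). ∎
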